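\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1. }}{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\I}{\mathbb I^d}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Lip}{Lip^{(r,c_0)}_M}
\newcommand{\dist}{\operatorname{dist}}
\journal{}

\begin{document}

\begin{frontmatter}
\title{How Many Pooling Layers? Sharp Approximation and Learning Rates for Deep Convolutional Networks without Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study one-channel convolutional networks with zero-padding whose only nonlinearity is max-pooling. Suppose that $K\geq2$ of the $L$ layers are pooled and that the intermediate pooled vectors have bounded length. We prove that the uniform approximation error for $r$-smooth functions of $d$ variables has the exact order $L^{-2K}+(LK\log(eL/K))^{-r/d}$. Hence the rate $L^{-2r/d}$ needs no activation function, but it then requires pooling in a fixed proportion of the layers. For fixed $K\geq2$, we also determine the best learning rate that can be guaranteed for empirical risk minimization. It is the minimax rate if and only if $K>r/(2d)$.
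\end{abstract}
\end{frontmatter}

\section{Introduction}

Deep convolutional neural networks (DCNNs) are assembled from three operations: convolution, activation and pooling. Their approximation theory \cite{zhouU,zhouD,shenCNN,yangzhou,yangfengzhou} mostly draws its nonlinearity from the rectified linear unit (ReLU) $\sigma(t)=\max\{t,0\}$, and uses pooling or down-sampling to keep the width under control.

We work with the one-dimensional, one-channel convolution with zero-padding. Fix $s\geq2$. For a filter $\vec w$ supported on $\{0,\dots,s\}$ and $\vec v\in\R^{d'}$, put
\[
 (\vec w*\vec v)_j=\sum_{k=1}^{d'}w_{j-k}v_k,\qquad j=1,\dots,d'+s,
\]
and write $\mathcal C_\ell(\vec v)=\vec w^\ell*\vec v+\vec b^\ell$ for a layer with filter $\vec w^\ell$ and bias vector $\vec b^\ell$.

Lin \cite{lin} followed each of $L$ such layers by a ReLU, and each block of a fixed number of layers by max-pooling. He showed that the resulting error for $r$-smooth functions lies between multiples of $(L\log L)^{-2r/d}$ and $(L/\log L)^{-2r/d}$. Two features of his construction motivate this paper. First, the biases are so large that ReLU acts as the identity inside a block. The approximant is therefore nonlinear only at its pooling layers, whose number is proportional to $L$. Second, the maxima serve only to discard entries. This raises three questions. Can the rate be improved by using the maxima fully, with other pooling sizes and positions? Is the activation needed at all? How many pooling layers does a given rate require?

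We answer these questions by determining the error as a function of both the depth $L$ and the number $K$ of pooling layers. The activation can be deleted at no cost, no choice of pooling beats $L^{-2r/d}$, and this rate forces $K\asymp L$. Most of the work concerns small $K$. There we show that each pooling layer lets the network exploit exactly $2d$ more orders of smoothness: the optimal exponent is $\min\{r/d,2K\}$. As a consequence we find the number of pooling layers that empirical risk minimization (ERM) needs in order to be minimax optimal.

\section{Approximation Rates Analysis}

For $\vec v\in\R^{d'}$ and $2\leq u\leq d'$, max-pooling of size $u$ is the map
\[
 \mathcal S_u(\vec v)=\Big(\max_{1\leq j\leq u}v_{(k-1)u+j}\Big)_{k=1}^{\lfloor d'/u\rfloor}.
\]
On $\I=[0,1]^d$ we consider the networks
\begin{equation}\label{net}
 x\mapsto\vec a\cdot\mathcal P_L\circ\mathcal C_L\circ\dots\circ\mathcal P_1\circ\mathcal C_1(x),
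\end{equation}
where at most $K$ of the $\mathcal P_\ell$ are max-pooling operators, of arbitrary sizes, and the others are the identity. For $N\in\mathbb N\cup\{\infty\}$, let $\Phi^N_{L,K}$ be the set of networks \eqref{net} in which every pooling layer except the last has at most $N$ outputs. Let $\Psi^N_{L,K}\supseteq\Phi^N_{L,K}$ be the class obtained by also allowing $\mathcal S_u\circ\sigma$ in place of $\mathcal S_u$. The approximants constructed in \cite{lin} lie in $\Psi^N_{L,K}$ with $N=\mathcal O(d)$ and $K\asymp L$. All these classes have $\mathcal O(L)$ effective parameters; see \eqref{widths} below.

Write $r=\kappa+\mu$ with an integer $\kappa\geq0$ and $0<\mu\leq1$. As in \cite{lin}, $\Lip$ consists of the functions on $\I$ that are bounded by $M$ and whose partial derivatives of order $\kappa$ are $\mu$-H\"older with constant $c_0$. We abbreviate
\[
 \dist(\Lip,\mathbb B)=\sup_{f\in\Lip}\inf_{g\in\mathbb B}\|f-g\|_{L^\infty(\I)}.
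\]
Our first main result gives the exact order of this quantity.

\begin{theorem}\label{T1}
Let $r,c_0,M>0$ and $s\geq2$. There is $N_0=N_0(r,d,s)$ such that for every finite $N\geq N_0$ and all $2\leq K\leq L$,
\[
 C_1\Delta_{L,K}\leq\dist(\Lip,\Psi^N_{L,K})\leq\dist(\Lip,\Phi^N_{L,K})\leq C_2\Delta_{L,K},
\]
where
\begin{equation}\label{rate}
 \Delta_{L,K}=L^{-2K}+\Big(LK\log\frac{eL}K\Big)^{-r/d}
\end{equation}
and $C_1,C_2>0$ depend only on $r,c_0,M,d,s,N$. In the upper bound, the positions and sizes of the pooling layers do not depend on the target function.
\end{theorem}

The next theorem shows that removing the bound $N$ gains very little.

\begin{theorem}\label{T2}
Let $r,c_0,M>0$ and $s\geq2$. For all $1\leq K\leq L$,
\[
 \dist(\Lip,\Psi^\infty_{L,K})\geq C_3\Big[L^{-2K}+\big(LK\min\{\log(eL),L/K\}\big)^{-r/d}\Big],
\]
where $C_3>0$ depends only on $r,c_0,M,d,s$.
\end{theorem}

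Thus, for any fixed $\gamma\in(0,1)$, the order \eqref{rate} is also exact for $N=\infty$ when $2\leq K\leq L^\gamma$ or $K\geq\max\{2,\gamma L\}$. In particular, the error is never of smaller order than $L^{-2r/d}$. Between these two ranges a factor at most $(\log L)^{r/d}$ is left undetermined for $N=\infty$. It corresponds to the gap between the two VC-dimension bounds in \cite{bhlm}. For a fixed number of pooling layers we obtain the following.

\begin{corollary}\label{C1}
Fix $K\geq1$ and $N_0\leq N\leq\infty$. Then, as $L\to\infty$,
\[
 \dist(\Lip,\Phi^N_{L,K})=L^{-\min\{r/d,\,2K\}+o(1)}.
\]
If $K\geq2$, the exact order is $(L\log L)^{-r/d}$ for $r<2Kd$ and $L^{-2K}$ for $r\geq2Kd$. If $K=1$ and $r\neq2d$, the error is $\mathcal O(L^{-\min\{r/d,2\}})$.
\end{corollary}

The restriction $K\geq2$ in Theorem \ref{T1} is necessary. For $d=K=1$ a network has $\mathcal O(L)$ linear pieces, so its error on a sum of $CL$ alternating bumps is at least a multiple of $L^{-r}$. For $K=1$ and $r\leq2d$ we do not determine the logarithmic factor in general.

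The second term of \eqref{rate} has a known counterpart for fully connected ReLU networks of width $W$ and depth $K$. For these, rates $(WK)^{-2r/d}$ were obtained up to logarithms in \cite{phase,lu} and without logarithms in \cite{siegel,yang}, the first paper of each pair treating fixed width. The rate $(W^2K^2\log W)^{-r/d}$ was proved for $r\leq1$ in \cite{shen}; see also the recent work \cite{nagler} on optimal approximation of smooth functions. Such results transfer to $\Phi^\infty_{L,K}$ with $W\asymp\sqrt{L/K}$, by Lemma \ref{Lsim} below. We therefore do not regard the exponent as new once $K$ exceeds a large constant depending on $r$ and $d$.

Those results do not say how many nonlinear layers are needed. Counting linear pieces gives lower bounds of the type $L^{-2K}$ \cite{yarotsky,safran,petersen}, so about $r/(2d)$ layers are necessary for the rate $L^{-r/d}$. On the other side, the construction in \cite{petersen} uses a number of layers of order $(1+r/d)\log(2+r)$. Theorem \ref{T1} shows that with max-pooling the piece-counting bound is attained, in every dimension and in the uniform norm, without a spare layer or a logarithmic loss. We know of no earlier result that locates this threshold exactly. Since Lemma \ref{Lsim} is the only convolutional step in the upper bounds, Corollary \ref{C1} holds equally for fully connected maxout networks \cite{maxout} with $K$ hidden layers and $L$ weights.

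As in \cite{lin}, the magnitudes of the weights are unrestricted. Our lower bounds do not cover networks in which ReLU acts nonlinearly between the pooling layers.

\section{Learning Rates Analysis}

We now turn to least squares regression \cite{gyorfi}. Let $D=\{(x_i,y_i)\}_{i=1}^m$ be an i.i.d.\ sample from a distribution $\rho$ on $\I\times[-M,M]$ with regression function $f_\rho$. Put
\[
 \mathcal E(f)=\int(f(x)-y)^2d\rho,\qquad\mathcal E_D(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .
\]
Then $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the $L^2$ norm of the marginal $\rho_X$. Let $\pi_M$ denote truncation to $[-M,M]$.

The guarantee in \cite{lin} holds for an arbitrary global minimum, and we adopt the same standard. To avoid questions of existence, we call an \emph{ERM rule} any measurable choice of $f_D\in\Phi^N_{L,K}$ whose empirical risk is within $1/m$ of the infimum over that class. Define
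\[
 \mathcal R_{L,K}(m)=\sup_{\text{ERM rules}}\ \sup_{\rho:\,f_\rho\in\Lip}E\big[\|\pi_Mf_D-f_\rho\|_\rho^2\big].
\]
Our second main result identifies this risk at the best depth.

\begin{theorem}\label{T3}
Let $r,c_0,M>0$, $s\geq2$, $K\geq2$ and $N_0\leq N\leq\infty$. For $m\geq2$,
\[
 \inf_{L\geq K}\mathcal R_{L,K}(m)\asymp
 \begin{cases}
 m^{-\frac{2r}{2r+d}},& r<2Kd,\\[2pt]
 \big(\frac{\log m}m\big)^{\frac{4K}{4K+1}},& r\geq2Kd,
 \end{cases}
\]
with constants depending only on $r,c_0,M,d,s,K$. These orders are attained at $L\asymp m^{d/(2r+d)}/\log m$ and $L\asymp(m/\log m)^{1/(4K+1)}$, respectively.
\end{theorem}

The first order is the minimax rate \cite{stone}. It is therefore reached with no activation and only $\max\{2,\lfloor r/(2d)\rfloor+1\}$ pooling layers. For comparison, \cite{lin} reaches it up to logarithms with about $m^{d/(4r+2d)}$ pooling layers and a smaller total depth. The bound in \cite{yangfengzhou}, for multi-channel ReLU networks, also carries logarithms and requires $r<(d+3)/2$. When $2\leq K\leq r/(2d)$, Theorem \ref{T3} shows that no choice of depth makes all minimizers minimax optimal.

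\section{Proofs}

Constants $C,c$ and those implied by $\mathcal O(\cdot)$ depend only on $r,c_0,M,d,s$ and on quantities declared fixed. The integer $q$ is always at least a sufficiently large constant $q_0$. We write $\|f\|_{C^r}$ for the norm on $\R^d$ that controls the derivatives of order at most $\kappa$ and the $\mu$-H\"older constants of those of order $\kappa$. By Whitney's extension theorem, each $f\in\Lip$ extends to $\R^d$ with $\|f\|_{C^r}\leq C$. Approximation by networks is always uniform on $\I$.

A \emph{max unit of rank $q$} is a maximum of at most $q$ affine functions. A \emph{max network} with $K$ layers starts from $z^0=x$, $n_0=d$, and forms vectors $z^i\in\R^{n_i}$ whose entries are max units of rank $q_i\geq2$ in $z^{i-1}$. We include the constant $1$ in $z^K$, and say that the network \emph{computes} all linear functions of $z^K$. Its \emph{cost} is $\sum_in_{i-1}n_iq_i$. A unit may be affine, so quantities can be copied from one layer to the next. The first lemma uses the row stacking and filter factorization of Zhou \cite{zhouU,zhouD}.

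\begin{lemma}\label{Lsim}
If a max network has at most $K$ layers and cost at most $L$, and if its input and all its layers but the last have at most $n^*$ entries, then the functions it computes belong to $\Phi^{4n^*+s}_{L,K}$.
\end{lemma}

\begin{proof}
Suppose the current vector is $(z,0,\dots,0)\in\R^{\bar n}$ with $z\in\R^n$, and the next layer has $n'$ units of rank $q'$. List their affine functions $A_i\cdot z+\beta_i$, $1\leq i\leq n'q'$, unit by unit. Define $w_{in-t}=A_{i,t}$ for $1\leq t\leq n$, and let all other $w_j$ be zero. Then $(\vec w*z)_{in}$ equals $A_i\cdot z$ for $i\leq n'q'$ and $0$ for larger $i$.

The polynomial $\sum_jw_j\zeta^j$ has degree less than $nn'q'$ and splits into real factors of degree at most two. Grouping them writes $\vec w$ as a convolution of $\lceil nn'q'/(s-1)\rceil$ filters supported on $\{0,\dots,s\}$, some possibly the delta sequence. Give all these layers but the last zero bias. In the last, use the bias $\beta_i$ at position $in$ for $i\leq n'q'$, zero at the other multiples of $n$, and a sufficiently negative number elsewhere. Pooling of size $nq'$ then returns the $n'$ units followed by zeros.

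The new length is at most $(\bar n+2nn'q'+s)/(nq')\leq(\bar n+s)/2+2n'$. By induction it is at most $4n^*+s$ after every pooling but the last. Finally, append delta filters to reach depth $L$.
\end{proof}

We use two kinds of layers. A \emph{thin} layer has $\mathcal O(1)$ units of rank $\mathcal O(q)$. A \emph{fan} has $\mathcal O(q)$ units of rank $\mathcal O(1)$. A network of $k$ thin layers followed by a fan has cost $\mathcal O(q(k+1))$, and a sum of $\mathcal O(1)$ such networks is again of this form.

Call a function \emph{simple} if it is obtained from affine functions by $\mathcal O(1)$ additions, multiplications by real numbers, and pairwise maxima. Since
\[
 \max\{g_1-h_1,g_2-h_2\}=\max\{g_1+h_2,g_2+h_1\}-(h_1+h_2),
\]
a simple function is a difference of two max units of rank $\mathcal O(1)$. Hence a fan computes any sum of $\mathcal O(q)$ simple functions. A \emph{hinge} is $\sigma$ applied to an affine function, and $T(t)$ denotes the distance from $t$ to $\Z$. The next lemma collects standard devices. Parts (b) and (c) follow \cite{telgarsky,yarotsky}, and (d) is the usual lifting of a Voronoi diagram.

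\begin{lemma}\label{Ltools}
(a) A continuous piecewise linear function of one variable with $\mathcal O(q)$ pieces is computed by a thin layer, and also by a fan.

(b) If $|\gamma|\leq q^k$, then $k$ thin layers compute $T(\gamma t+\beta)$ for $t\in[0,1]$.

(c) Let $P$ be a polynomial whose degree, coefficients and number of variables are $\mathcal O(1)$. On a fixed bounded set, $P$ is within $\mathcal O(n^{-2})$ of a linear combination of $\mathcal O(n)$ hinges, and within $\mathcal O(q^{-2k})$ of a function computed by $\mathcal O(k)$ thin layers.

(d) Let $\delta>0$, let $Z\subset\Z^a$ have $\mathcal O(q)$ elements, and let $\nu:Z\to\R$. One thin layer computes a function of $y\in\R^a$ that equals $\nu(\lfloor y\rfloor)$ whenever $\lfloor y\rfloor\in Z$ and $\min_iT(y_i)\geq\delta$.
\end{lemma}

\begin{proof}
(a) Expand the function in hinges. Grouping them by sign gives a difference of two convex functions with $\mathcal O(q)$ pieces.

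(b) Apply $y\mapsto T(qy)$ $k$ times to $y=q^{-k}(\gamma t+\beta)$, using $T(qT(y))=T(qy)$.

(c) Write $P$ as a combination of powers of finitely many fixed linear forms, and interpolate each power on $n$ equal intervals. For the second claim, let $g$ be the piecewise linear interpolant of $t(1-t)$ at the points $i/q$. On $[0,1]$,
\[
 t(1-t)=g(t)+q^{-2}T(qt)(1-T(qt)).
\]
Iterating $k$ times gives squares, and hence products, within $\mathcal O(q^{-2k})$.

(d) The functions $p_l(y)=|y|^2-|y-l-(\frac12,\dots,\frac12)|^2$ are affine. At the points in question, $p_{\lfloor y\rfloor}(y)\geq p_l(y)+2\delta$ for all $l\neq\lfloor y\rfloor$. Take $\max_{l\in Z}(Bp_l+\nu(l))-\max_{l\in Z}Bp_l$ with $B$ large.
\end{proof}

Let $I_k$ denote piecewise linear interpolation on $[0,1]$ at the multiples of $q^{-k}$. The following lemma produces $q^k$ correct pieces with exactly $k$ layers. Splitting cells by parity is familiar from the treatment of self-similar functions in \cite{daubechies}. Here we combine it with positive homogeneity, which multiplies by a cell-dependent constant without using a layer.

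\begin{lemma}\label{Linterp}
Fix $k,p\geq1$. Let $\phi$ be continuous on $[0,1]$ and a polynomial of degree at most $p$ on each cell $[j/q,(j+1)/q]$. Then $I_k\phi$ is computed by $k$ thin layers, and also by $k-1$ thin layers followed by a fan.
\end{lemma}

\begin{proof}
The case $k=1$ is Lemma \ref{Ltools}(a). Assume the claim for $k$, and let $\psi_i(t)=t^i-t$. Since $\phi-I_1\phi$ vanishes at the ends of cell $j$, it equals $\sum_{i=2}^pc_{ij}\psi_i(qt-j)$ there. On that cell, therefore,
\[
 I_{k+1}\phi(t)=I_1\phi(t)+\sum_{i=2}^pc_{ij}\,(I_k\psi_i)(qt-j).
\]
Split the sum according to $i$, the parity of $j$ and the sign of $c_{ij}$. It remains to compute a function $F$ that equals $c_jg(qt-j)$ on the cells of one parity and zero on the others, where $c_j\geq0$ and $g=I_k\psi_i$.

Take the network for $g$, carry an extra input $c$ through it, and replace each constant term $\beta$ by $\beta c$. The new network has the same form. It computes $G(a,c)=c\,g(a/c)$ for $0\leq a\leq c$, with $G(0,0)=0$. As $g(0)=g(1)=0$, we have $G(0,c)=G(c,c)=0$.

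Define a continuous piecewise linear path $(a(t),c(t))$ as follows, with $c_j=0$ for indices out of range. On a cell $j$ of the chosen parity it is $(c_j(qt-j),c_j)$. On cell $j+1$ it runs straight from $(c_j,c_j)$ to $(0,0)$ and then to $(0,c_{j+2})$. One thin layer computes this path, and $F(t)=G(a(t),c(t))$.
\end{proof}

Next we expand smooth functions in polynomial bubbles. Given $r$, let $p=\max\{2,\lceil r\rceil\}$ and
\[
 \beta_1(t)=t(2-t)1_{[0,2]}(t),\qquad\beta_i(t)=(t^i-t)1_{[0,1]}(t),\quad2\leq i\leq p.
\]
For $\alpha\in\{1,\dots,p\}^d$ put $\beta_\alpha(y)=\prod_i\beta_{\alpha_i}(y_i)$. Then $\beta_\alpha=P_\alpha1_{R_\alpha}$, where $R_\alpha\subseteq[0,2]^d$ is a box and the polynomial $P_\alpha$ vanishes on $\partial R_\alpha$. The functions $\beta_\alpha(2^jx-l)$, $l\in\Z^d$, are the \emph{atoms of level $j$}. We also write $\chi(y)=\prod_i\sigma(1-|y_i-1|)$, so that $\sum_l\chi(y-l)=1$. Quantizing level by level, as we do next, follows \cite{siegel}.

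\begin{lemma}\label{Lexp}
If $\|f\|_{C^r}\leq1$, there are functions $f_{-1}=0,f_0,f_1,\dots$ with $\|f-f_j\|_\infty\leq C2^{-jr}$ such that $2^{jr}(f_j-f_{j-1})$ is a combination of atoms of level $j$ with integer coefficients bounded by $C$. Moreover, $f_j$ is a combination of atoms of level $j$ with real coefficients bounded by $C$.
\end{lemma}

\begin{proof}
Let $V_j$ be the space of bounded continuous functions that are polynomials of degree at most $p$ in each variable on every cube of the grid $2^{-j}\Z^d$. These spaces increase with $j$. For $d=1$ and $g\in V_0$, the function $g-\sum_lg(l+1)\beta_1(\cdot-l)$ vanishes on $\Z$, so it is a combination of translates of $\beta_2,\dots,\beta_p$. Each coefficient is a fixed linear combination of finitely many nearby values of $g$. Applying this in each variable and rescaling, we see that every $g\in V_j$ is a combination of atoms of level $j$ with coefficients $\mathcal O(\|g\|_\infty)$.

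Let $S_j=\sum_l\chi(2^j\cdot-l)Q_{j,l}$, where $Q_{j,l}$ is the Taylor polynomial of $f$ of degree $\kappa$ at $2^{-j}l$. Then $S_j\in V_j$ and $\|f-S_j\|_\infty\leq C2^{-jr}$. Define $f_j-f_{j-1}$ by rounding the coefficients of $S_j-f_{j-1}$ to multiples of $2^{-jr}$. The atoms have bounded overlap, so $\|f_j-S_j\|_\infty\leq C2^{-jr}$ for all $j$. Consequently $\|S_j-f_{j-1}\|_\infty\leq C2^{-jr}$, and all the claims follow.
\end{proof}

The next lemma is the heart of the paper. The first $K-1$ layers interpolate a few fixed monomials and are shared by all atoms. The last layer corrects the interpolation error of each atom and, at the same time, cuts the atom off at the boundary of its box.

\begin{lemma}\label{Lfew}
(a) Fix $K\geq2$ and let $r=2Kd$. If $\|f\|_{C^r}\leq1$, then $K-1$ thin layers followed by a fan approximate $f$ within $\mathcal O(q^{-2K})$.

(b) If $r\neq2d$ and $\|f\|_{C^r}\leq1$, then a fan approximates $f$ within $\mathcal O(q^{-\min\{r/d,2\}})$.
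\end{lemma}

\begin{proof}
Suppose first that $(d,K)=(1,2)$ in (a). Let $\phi$ be the continuous piecewise cubic interpolant of $f$ on $q$ equal cells, with equally spaced nodes. Then $\|f-I_2\phi\|_\infty\leq\|f-I_2f\|_\infty+\|f-\phi\|_\infty=\mathcal O(q^{-4})$, and Lemma \ref{Linterp} applies. We exclude this case from now on, and regard (b) as the case $K=1$.

Put $k=K-1$ and let $J$ be the largest integer with $2^{Jd}\leq q$. For $j\leq J$ set $\varepsilon_j=(2^jq^{-k})^2\leq1$ if $K\geq2$, and $\varepsilon_j=1$ if $K=1$. Consider an atom $P1_R$ of level $j$, where $P(x)=P_\alpha(y)$, $y=2^jx-l$, and $R$ is the corresponding box.

\emph{Step 1: the shared layers.} We construct $k$ thin layers, independent of the atom, whose output $z$ determines $x$ affinely and satisfies
\begin{equation}\label{split}
 P=\ell+\varepsilon_jE\qquad\text{on }\I.
\end{equation}
Here $\ell$ is affine in $z$, and $E$ is a polynomial as in Lemma \ref{Ltools}(c) evaluated at simple functions of $z$ that are $\mathcal O(1)$ for $x\in R$. For $K=1$ take $z=x$, $\ell=0$ and $E=P_\alpha(y)$.

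Let $K\geq2$. Fix a finite set $\Omega$ of vectors with nonnegative entries of sum at most $1$, such that the powers $(\omega\cdot x)^i$, $\omega\in\Omega$, $0\leq i\leq dp$, span the polynomials of degree at most $dp$. This is possible because such vectors fill a set with nonempty interior. By Lemmas \ref{Linterp} and \ref{Ltools}(b), $k$ thin layers compute $x$ and, at each $t=\omega\cdot x\in[0,1]$, the values
\[
 I_k(t^i)\quad(i\leq dp),\qquad T\big((q^kt-a)/3\big)\quad(a=0,1,2).
\]
Write $P_\alpha(y)=\sum_\omega\tilde\phi_\omega(\omega\cdot y)$ with fixed polynomials $\tilde\phi_\omega$, and let $\phi_\omega(t)=\tilde\phi_\omega(2^jt-\omega\cdot l)$. Then $\ell=\sum_\omega(I_k\phi_\omega)(\omega\cdot x)$ is affine in $z$.

Let $\theta_\omega$ be the fractional part of $q^k\omega\cdot x$. Taylor expansion at $\omega\cdot x$ of the two interpolated values gives
\[
 \ell-P=\sum_\omega\sum_{i=2}^{dp}\frac{(2^jq^{-k})^i}{i!}\,\tilde\phi_\omega^{(i)}(\omega\cdot y)\,\Gamma_i(\theta_\omega),
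\]
where $\Gamma_i(\theta)=(1-\theta)(-\theta)^i+\theta(1-\theta)^i$. For fixed $\omega$, the three functions $h_a=\sigma\big(1-3T((q^k\omega\cdot x-a)/3)\big)$, $a\in\Z/3\Z$, are simple in $z$. Up to a cyclic shift they equal $1-\theta_\omega$, $\theta_\omega$ and $0$. Hence
\[
 \Gamma_i(\theta_\omega)=\sum_{a\in\Z/3\Z}\big[h_a(-h_{a+1})^i+h_{a+1}h_a^i\big],
\]
which proves \eqref{split}.

\emph{Step 2: one atom.} Let $n\geq1$. We claim that some sum of $\mathcal O(n)$ simple functions of $z$ vanishes for $x\notin R$ and is within $\mathcal O(\varepsilon_jn^{-2})$ of $P1_R$.

Let $\lambda(x)=\min\{1,B\dist(x,\R^d\setminus R)\}$, which is simple because $R$ is a box. Since $P$ vanishes on $\partial R$, we can take $B$ so large that $|P|\leq\varepsilon_jn^{-2}$ on $R\cap\{\lambda<1\}$. Then $|P1_R-\lambda P|\leq\varepsilon_jn^{-2}$. By \eqref{split}, there is $A=\mathcal O(1)$ with $|\ell|\leq A\varepsilon_j$ wherever $0<\lambda<1$. Let $\bar\ell$ be the truncation of $\ell$ to $[-A\varepsilon_j,A\varepsilon_j]$, and write
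\[
 \lambda P=\lambda(\ell-\bar\ell)+\varepsilon_j\,\lambda\,(\bar\ell/\varepsilon_j+E).
\]
At every point either $\lambda\in\{0,1\}$ or $\ell=\bar\ell$. The first term is therefore the truncation of $\ell-\bar\ell$ to $[-B'\lambda,B'\lambda]$ for large $B'$, and so it is simple.

The second term is $\varepsilon_j$ times a polynomial in $\lambda$ and other simple functions, all $\mathcal O(1)$ on $R$. Let $F(\lambda,\cdot)$ be the hinge approximation of this polynomial from Lemma \ref{Ltools}(c). The polynomial vanishes at $\lambda=0$, so $F(\lambda,\cdot)-F(0,\cdot)$ still has error $\mathcal O(n^{-2})$ on $R$. It vanishes outside $R$. This proves the claim.

\emph{Step 3: summation.} Apply Step 2 with $n=n_j$ to the $\mathcal O(2^{jd})$ atoms of $f_j-f_{j-1}$ that meet $\I$, for $0\leq j\leq J$. This uses $\mathcal O(\sum_j2^{jd}n_j)$ simple functions. By Lemma \ref{Lexp} and bounded overlap, the error is at most
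\[
 Cq^{-r/d}+C\sum_{j=0}^J2^{-jr}\varepsilon_jn_j^{-2}.
\]
In (a) we have $r=2Kd\geq2d+4$. With $n_j=\lceil q2^{-j(d+1/2)}\rceil$, the last sum is at most $q^{-2K}\sum_j2^{j(2d+3-r)}\leq2q^{-2K}$. In (b) choose $\gamma$ strictly between $d$ and $r/2$. If $r>2d$, then $n_j=\lceil q2^{-j\gamma}\rceil$ makes the sum $\mathcal O(q^{-2})$. If $r<2d$, then $n_j=\lceil2^{(J-j)\gamma}\rceil$ makes it $\mathcal O(2^{-Jr})$. In all three cases $\sum_j2^{jd}n_j=\mathcal O(q)$, so one fan suffices.
\end{proof}

For large $K$ we need the bit extraction technique of \cite{bmm,bhlm}, in a large base. Given a level $j$ and $\tau\in\{0,1,2,3\}^d$, define $\xi(x)\in[0,2]^d$ by $\xi_i(x)=4T((2^jx_i-\tau_i)/4)$. The boxes $\{x:2^jx-l\in[0,2]^d\}$ with $l\in\tau+4\Z^d$ are disjoint, and $\xi(x)=2^jx-l$ on each of them. A \emph{table} is a function $\nu(x)$ that is constant on each of these boxes and zero elsewhere.

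\begin{lemma}\label{Ltable}
Let $\delta\in(0,1)$, let $2^{jd}\leq qk^2$, and let $\nu$ be a table with integer values in $[-q,q]$. Then $\mathcal O(k)$ thin layers compute $\xi$ and a function $\tilde\nu$ that equals $\nu$ wherever $\xi\in[\delta,2-\delta]^d$. If $k=1$, one layer suffices, and $\nu$ may take arbitrary real values.
\end{lemma}

\begin{proof}
Lemma \ref{Ltools}(b) gives $\xi$. Put $y=(2^jx-\tau)/2$. At the points in question $T(y_i)\geq\delta/2$, and $\nu$ depends only on $\lfloor y\rfloor$, which ranges over a box of $\mathcal O(qk^2)$ lattice points. For $k=1$, apply Lemma \ref{Ltools}(d).

In general let $Q=2q+1$. If $0\leq t<Q^n$ and $T(t)$ is bounded below, Lemma \ref{Ltools}(d) computes the leading digit $\lfloor t/Q^{n-1}\rfloor$. Subtracting $Q^{n-1}$ times this digit leaves $T(t)$ unchanged. Thus $n$ thin layers produce the digits of $t$ one after another, and also $\lfloor t\rfloor$.

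In this way, after an integer shift, $\mathcal O(1+\log k)$ layers compute $\lfloor y\rfloor$. They also compute an affine enumeration $\iota\in\{0,1,\dots,\mathcal O(qk^2)\}$ of its values, and the integers $a=\lfloor(\iota+\frac12)/k\rfloor$ and $b=\iota-ka$. Let $\nu_\iota$ be the required value, taken as zero for unused indices, and set
\[
 \Theta_a=\sum_{i=0}^{k-1}(\nu_{ka+i}+q)Q^{k-1-i}.
\]
The map $a\mapsto\Theta_a$ is a combination of $\mathcal O(qk)$ hinges, which $k$ thin layers can accumulate. Now extract the digits $D_0,\dots,D_{k-1}$ of $\Theta_a+\frac12$, and accumulate $\tilde\nu=-q+\sum_i\sigma(D_i-2q|b-i|)$. Only $\mathcal O(1)$ quantities are kept at any time.
\end{proof}

\begin{lemma}\label{Lmany}
If $\|f\|_{C^r}\leq1$ and $k\geq1$, then $\mathcal O(k)$ thin layers approximate $f$ within $\mathcal O((qk^2)^{-r/d})$.
\end{lemma}

\begin{proof}
Let $J_0$ and $J_1$ be the largest integers with $2^{J_0d}\leq q$ and $2^{J_1d}\leq qk^2$. By Lemma \ref{Lexp} it suffices to approximate $f_{J_1}=f_{J_0}+\sum_{J_0<j\leq J_1}(f_j-f_{j-1})$. Sort the atoms by level, by $\alpha$ and by $\tau$. This writes $f_{J_1}$ as a sum of $\mathcal O(1)$ terms $\gamma\,\nu(x)\beta_\alpha(\xi(x))$ for each level $J_0\leq j\leq J_1$. Here $|\gamma|\leq1$, and $\nu$ is a table bounded by $C$ that is integer-valued if $j>J_0$.

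Lemma \ref{Ltable} supplies $\xi$ and $\tilde\nu$ in $\mathcal O(k_j)$ layers, where $k_j=\lceil(2^{jd}/q)^{1/2}\rceil$. Note that $k_{J_0}=1$ and $\sum_jk_j=\mathcal O(k)$. Since $\beta_\alpha$ vanishes on the boundary of $[0,2]^d$, replacing $\nu$ by the truncation of $\tilde\nu$ to $[-C,C]$ changes a term by $\mathcal O(\delta)$. The term is then a fixed polynomial in this truncation, the $\xi_i$ and the $\min\{\xi_i,1\}$, multiplied by $\gamma$. For small $\delta$, Lemma \ref{Ltools}(c) gives it within $(qk^2)^{-r/d}/k$ in $\mathcal O(1+\log k)$ further layers. Computing and adding the $\mathcal O(1+\log k)$ terms one after another takes $\mathcal O(k+(1+\log k)^2)=\mathcal O(k)$ layers.
\end{proof}

The logarithmic gain comes from storing a dictionary of local shapes in the fan. This idea goes back to circuit synthesis, and was used for univariate ReLU approximation in \cite{yarotsky}.

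\begin{lemma}\label{Ldict}
Fix $A>0$. Let $2^{Jd}\leq qk^2$, $\|g\|_{C^r}\leq1$ and $\|g\|_\infty\leq2^{-Jr}(\log q)^A$. Then $\mathcal O(k)$ thin layers followed by a fan approximate $g$ within $\mathcal O(2^{-Jr}(\log q)^{-r/d})$. If $k=1$, one thin layer and a fan suffice.
\end{lemma}

\begin{proof}
With $g_l(\xi)=2^{Jr}g(2^{-J}(\xi+l))$ we have $g(x)=2^{-Jr}\sum_l(\chi g_l)(2^Jx-l)$. On $[0,2]^d$, each $g_l$ is the sum of its Taylor polynomial at $0$ and a remainder of bounded $C^r$ norm. The polynomial consequently has coefficients $\mathcal O((\log q)^A)$.

For $0<\eta\leq1$, a bounded set in $C^r([0,2]^d)$ has a uniform $\eta$-net of size $\exp(C\eta^{-d/r})$ \cite{kolmogorov}. The family $\{g_l\}$ therefore contains an $\eta$-net $G_1,\dots,G_n$ with
\[
 n\leq\exp(C\eta^{-d/r})\big(C(\log q)^A/\eta\big)^C.
\]
Take $\eta=C'(\log q)^{-r/d}$. For large $C'$ and $q\geq q_0$, this gives $n\leq\sqrt q$.

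Each $\chi G_i$ vanishes on the boundary of $[0,2]^d$, and is $\min\{r,1\}$-H\"older with constant $\mathcal O((\log q)^A)$. For $q\geq q_0$ it is thus within $\eta$ of its interpolant $\sum_vc_{i,v}H_v$ on the Kuhn triangulation of mesh $1/\lceil q^{1/(2d)}\rceil$. Here $v$ runs over the $\mathcal O(\sqrt q)$ interior nodes. The nodal functions $H_v$ take values in $[0,1]$ and vanish on the boundary. They are simple, being rescaled translates of
\[
 \sigma\big(1-\max\{0,\zeta_1,\dots,\zeta_d\}+\min\{0,\zeta_1,\dots,\zeta_d\}\big).
\]

Fix $\tau$. Let $\nu$ be the table that assigns to the box of $l$ the index of a net element within $\eta$ of $g_l$. Compute $\xi$ and $\tilde\nu$ by Lemma \ref{Ltable}, and apply the fan
\[
 \sum_{i=1}^n\sum_vc_{i,v}\,\sigma\big(H_v(\xi)-|\tilde\nu-i|\big).
\]
Where $\xi\in[\delta,2-\delta]^d$, this is within $2\eta$ of $\sum_{l\in\tau+4\Z^d}(\chi g_l)(2^Jx-l)$. Elsewhere both functions tend uniformly to zero as $\delta\to0$, whatever the value of $\tilde\nu$. Choose $\delta$ small and sum over the $4^d$ values of $\tau$.
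\end{proof}

Two more lemmas are needed for the lower bounds. Consider a network in $\Psi^N_{L,K}$ with $K'\leq K$ pooling layers. Let the $k$th of them have size $u_k$, input length $d_k$ and output length $n_k$, and let it close a block of $L_k$ convolutions. With $n_0=d$ we have $d_k=n_{k-1}+L_ks$ and $n_k\leq d_k/2$, whence
\begin{equation}\label{widths}
 \sum_kd_k\leq2(d+Ls).
\end{equation}
The $k$th block is a single convolution with $L_ks+1$ weights and $d_k$ biases, and the output is affine in the last pooled vector. The network is therefore described by $W=\mathcal O(L)$ parameters. The \emph{candidates} of a pooling window are its entries, together with $0$ if ReLU is used. The next lemma is the piece-counting argument of \cite{yarotsky,safran}.

\begin{lemma}\label{Lpieces}
There is $f^*\in\Lip$ such that every $f\in\Psi^\infty_{L,K}$ satisfies
\[
 \|f-f^*\|_{L^\infty(\I)}\geq\|\pi_Mf-f^*\|_{L^2(\I)}\geq c\,(CL)^{-2K}.
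\]
\end{lemma}

\begin{proof}
Take $f^*(x)=c_1x_1^2$ with $c_1>0$ small, and restrict to a segment parallel to the first axis. On an interval where all inputs of the $k$th pooling are affine, each window creates at most $u_k$ breakpoints, so the layer creates at most $d_k$. Hence $\pi_Mf$ has at most $n=3\prod_k(d_k+1)\leq3(CL)^K$ linear pieces on the segment. On a piece of length $h$ the squared $L^2$ error is at least $c_1^2h^5/180$. By convexity the total is at least $c_1^2n^{-4}/180$. Now integrate over the other coordinates.
\end{proof}

The last lemma combines the counting methods of \cite{goldberg} and \cite{bmm,bhlm}. We use the following consequence of Warren's theorem \cite{goldberg}: $P$ real polynomials of degree at most $D$ in $W$ variables realize at most $(8eDP)^W$ sign vectors in $\{-,0,+\}^P$.

\begin{lemma}\label{Lgrowth}
Let $1\leq K\leq L$, $x_1,\dots,x_m\in\I$ and $t_1,\dots,t_m\in\R$. The number $\Pi$ of vectors $(1_{\{f(x_i)>t_i\}})_{i\leq m}$ with $f\in\Psi^N_{L,K}$ satisfies
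\begin{align}
 \log\Pi&\leq CLK\log(2mL),\label{g1}\\
 \log\Pi&\leq CLK\min\{N\log(eL/K),L/K\}+CL\log(2mL).\label{g2}
\end{align}
\end{lemma}

\begin{proof}
There are at most $(CL)^L$ choices of $\mathcal P_1,\dots,\mathcal P_L$, so we may fix one. A \emph{selection} for a pooling layer is a choice of one candidate in each window. The actual selection takes the first maximal candidate. Given $x_i$ and selections for the first $k-1$ poolings, the candidates of the $k$th are polynomials of degree at most $k$ in the $W$ parameters. Given all selections, $f(x_i)-t_i$ is a polynomial of degree at most $K+1$.

Reveal the actual selections for all $x_i$, one pooling layer at a time. Each step is decided by the signs of $\mathcal O(mL^2)$ differences of candidates, so it has at most $(CmL^3)^W$ outcomes. A final step for the outputs proves \eqref{g1}.

Alternatively, the first $K'-1$ poolings admit at most $\Sigma=\prod_{k<K'}(u_k+1)^{n_k}$ sequences of selections. Take the differences of candidates in all $K'$ poolings, for all $i$ and all these sequences. The signs of these $\mathcal O(mL^2\Sigma)$ polynomials determine every actual selection. With the final step for the outputs, this gives at most $(CmL^3\Sigma)^W(CmL)^W$ vectors. By \eqref{widths}, $\log\Sigma\leq\sum_kn_ku_k\leq CL$. By \eqref{widths} and concavity, also $\log\Sigma\leq N\sum_k\log(d_k+1)\leq CNK\log(eL/K)$. This proves \eqref{g2}.
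\end{proof}

We can now prove the results of Section 2.

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
\emph{Upper bound.} By scaling we may assume $\|f\|_{C^r}\leq1$. Let $k\geq1$, fix an integer $r'>r$, and let $J$ be the largest integer with $2^{Jd}\leq qk^2$. Put
\[
 h=2^{-J}(\log q)^{\frac r{d(r'-r)}},
\]
which is at most $1$ for $q\geq q_0$. Let $F$ be the convolution of $f$, at scale $h$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\kappa$ vanish. The standard mollifier estimates give
\[
 \|F\|_{C^{r'}}\leq Ch^{r-r'},\qquad\|f-F\|_\infty\leq Ch^r,\qquad\|f-F\|_{C^r}\leq C.
\]
Lemma \ref{Ldict} approximates $f-F$ within $\mathcal O((qk^2\log q)^{-r/d})$. By the choice of $h$, an approximation of $F$ with error $\mathcal O(\|F\|_{C^{r'}}(qk^2)^{-r'/d})$ has this same order. We obtain two statements.

(i) For fixed $K\geq2$, a network of $K-1$ thin layers and a fan achieves the error $\mathcal O(q^{-2K}+(q\log q)^{-r/d})$ at cost $\mathcal O(q)$. Indeed, for $r\geq2Kd$ apply Lemma \ref{Lfew}(a) to $f$. For $r<2Kd$ apply it to $F$, with $k=1$ and $r'=2Kd$, and run the two networks in parallel.

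(ii) There is an integer $C_*$ such that, for every $k\geq1$, at most $C_*k$ layers achieve the error $\mathcal O((qk^2\log q)^{-r/d})$ at cost at most $C_*qk$, all layers but the last being thin. Indeed, apply Lemma \ref{Lmany} to $F$ with smoothness $r'=\lfloor r\rfloor+1$.

Bounded values of $L$ are covered by the zero network, so let $L$ be large. If $K<C_*$, use (i) with $q=\lfloor cL\rfloor$. Otherwise use (ii) with
\[
 k=\min\{\lfloor K/C_*\rfloor,\lfloor L/(C_*q_0)\rfloor\},\qquad q=\lfloor L/(C_*k)\rfloor\geq q_0 .
\]
Then $k\asymp K$ and $qk^2\log q\asymp LK\log(eL/K)$. In both cases the numbers of units and their ranks can be fixed independently of $f$. Lemma \ref{Lsim} now gives the upper bound, with $N_0$ depending only on $r,d,s$.

\emph{Lower bounds.} Let $1\leq K\leq L$ and $N\leq\infty$, and put
\[
 V=LK\min\{N\log(eL/K),\,L/K,\,\log(eL)\}.
\]
Then $L\log(eL)\leq V\leq L^2$. For $A\geq2$ let $n=\lceil(AV)^{1/d}\rceil$ and $m=n^d$. Let $x_1,\dots,x_m$ be the centers of the subcubes of $\I$ of side $1/n$, and take all $t_i=0$. Lemma \ref{Lgrowth} gives $\log\Pi\leq CV\log A$, which is less than $m\log2$ for a large constant $A$. So there is $\epsilon\in\{\pm1\}^m$ such that no $f\in\Psi^N_{L,K}$ is positive at exactly those $x_i$ with $\epsilon_i=1$.

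Let $\varphi$ be smooth and supported in $(-\frac12,\frac12)^d$, with $\varphi(0)=1$. For small $c$,
\begin{equation}\label{bumps}
 f_\epsilon(x)=cn^{-r}\sum_{i=1}^m\epsilon_i\varphi(n(x-x_i))
\end{equation}
belongs to $\Lip$. Its distance from $\Psi^N_{L,K}$ is at least $cn^{-r}\geq c'V^{-r/d}$. This gives the second term in both theorems. If $K>r/d$, then $V^{-r/d}\geq L^{-2K}$, so it gives the first term as well. If $K\leq r/d$, the first term follows from Lemma \ref{Lpieces}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Theorem \ref{T2} gives the lower bounds, and Theorem \ref{T1} gives the upper bounds for $K\geq2$. For $K=1$ and $r\neq2d$, combine Lemmas \ref{Lfew}(b) and \ref{Lsim} with $q=\lfloor cL\rfloor$. For $K=1$ and $r=2d$, apply the same bound with any smaller smoothness.
\end{proof}

For Theorem \ref{T3} we need the following special case of \cite[Theorem 11.4]{gyorfi}.

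\begin{lemma}\label{Lconc}
Let $B\geq1$, and suppose that $y$ and all $f\in\mathcal F$ are bounded by $B$ in absolute value. Let $\mathcal N_1(\varepsilon)$ be the largest empirical $L^1$ covering number of $\mathcal F$ on $m$ points. For $t>0$, the probability that some $f\in\mathcal F$ satisfies
\[
 \mathcal E(f)-\mathcal E(f_\rho)-2\big(\mathcal E_D(f)-\mathcal E_D(f_\rho)\big)\geq t
\]
is at most $14\,\mathcal N_1(t/(80B))\exp(-tm/(5136B^4))$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T3}]
Constants may now depend on $K$.

\emph{Upper bound.} Apply \eqref{g1} to all pairs $(x_i,t)$ with $t\in\frac\varepsilon2\Z\cap[-M,M]$. Two networks with the same pattern have truncations within $\varepsilon/2$ of each other at every $x_i$. So $\log\mathcal N_1(\varepsilon)\leq CL\log(2mL/\varepsilon)$ for $\mathcal F=\pi_M\Phi^N_{L,K}$ and $0<\varepsilon\leq1$.

Since $|y_i|\leq M$, every ERM rule satisfies $\mathcal E_D(\pi_Mf_D)\leq\mathcal E_D(f)+1/m$ for all $f\in\Phi^N_{L,K}$. Take for $f$ the approximant of $f_\rho$ in $\Phi^{N_0}_{L,K}$ from Theorem \ref{T1}, and integrate the tail bound of Lemma \ref{Lconc} over $t\geq1/m$. This yields
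\[
 \mathcal R_{L,K}(m)\leq C\Big[L^{-4K}+(L\log L)^{-2r/d}+\frac{L\log(2mL)}m\Big].
\]
The stated choices of $L$ give the two upper bounds.

\emph{Lower bound.} Every estimator has worst-case risk at least $cm^{-2r/(2r+d)}$. For bounded responses this classical bound follows from Assouad's lemma \cite[Chap.~2]{tsybakov}, applied to uniform $\rho_X$, $y=\pm M$ and the functions \eqref{bumps} with $n\asymp m^{1/(2r+d)}$.

It remains to prove $\mathcal R_{L,K}(m)\geq cL_m^{-4K}$ for all $L$ and large $m$, where $L_m=(m/\log m)^{1/(4K+1)}$. Let $\rho_X$ be uniform. If $L\leq L_m$, take $y=f^*(x)$ and use Lemma \ref{Lpieces}.

If $L>L_m$, take $y=0$. Divide $[0,1]$ into $n=\lceil4m/\log m\rceil$ equal intervals, and let $Z$ count those containing the first coordinate of no sample point. Then
\[
 E[Z]=n(1-1/n)^m\geq ne^{-2m/n}\geq4\sqrt m/\log m.
\]
Since $(1-2/n)^m\leq(1-1/n)^{2m}$, the variance of $Z$ is at most $E[Z]$. By Chebyshev's inequality, $Z\geq L_m$ with probability at least $1/2$ for large $m$.

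On this event, let $f_D$ be the function of the first coordinate that has a hat of height $M$ on each of the first $\lfloor cL_m\rfloor$ empty intervals and vanishes elsewhere. For small $c$, Lemmas \ref{Ltools}(a) and \ref{Lsim} show that $f_D\in\Phi^N_{L,K}$. It is a global minimum, because $\mathcal E_D(f_D)=0$. Finally,
\[
 \|\pi_Mf_D-f_\rho\|_\rho^2=\frac{M^2\lfloor cL_m\rfloor}{3n}\geq c'\,\frac{L_m\log m}m=c'L_m^{-4K},
\]
which finishes the proof.
\end{proof}

\end{document}
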